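\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Node-Specific Versus Joint Euclidean--Hyperbolic Spaces for Bounded-Degree Graphs With Small Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph learning models combine Euclidean and hyperbolic geometry either in a product space shared by all nodes or through a choice made at each node. We determine how many dimensions are needed to decode every link by a distance threshold with a constant margin, for bounded-degree graphs with strongly sublinear separators. We formalize node-specific selection by letting each node choose one level in a stack of Euclidean spaces. We prove that a bounded-degree class has such representations in bounded dimension if and only if it has strongly sublinear separators. For the $n$-node graphs of such a class, one hyperbolic space of dimension $O(\sqrt{\log n/\log\log n})$ always suffices. This order is optimal in the worst case, even when the curvature is free and a Euclidean factor is added. For Euclidean space alone, the worst-case order is $\log n/\log\log n$. The graphs that are hard for the product have maximum degree three, square-root separators and zero Gromov hyperbolicity in every $2$-hop neighborhood.
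\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{G}{raph} embeddings place the nodes of a graph in a geometric space so that links can be predicted from distances. The geometry of that space decides how many dimensions are needed. A lattice fits in a Euclidean space of constant dimension. A large binary tree does not, but it fits in the hyperbolic plane \cite{sarkar}. This contrast motivated hyperbolic graph neural networks such as HGCN \cite{hgcn}.

Many graphs contain both kinds of structure. One response is to embed every node in the same product of spaces \cite{gu}. Another is to let the geometry depend on the node \cite{gil,hetero}. In particular, Lee, Ji and Tay \cite{jsgnn} proposed JSGNN, in which each node selects between a Euclidean and a hyperbolic embedding, guided by the Gromov hyperbolicities of small neighborhoods. Their evidence for the benefit of selection is experimental, and it raises two questions. Which graphs can be represented in few dimensions when the geometry is chosen node by node? How much is lost when all nodes must share one Euclidean and one hyperbolic space?

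Here we answer both questions for graphs of bounded degree, in a model where links are decoded by a distance threshold with a margin. The product of a Euclidean and a hyperbolic space, which we call a \emph{joint space}, can be sliced into a stack of Euclidean spaces. Moving up the stack contracts the hyperbolic directions and preserves the Euclidean ones, in the same way everywhere. A \emph{node-specific representation} keeps the stack but drops this common rule. We show that a class has node-specific representations of bounded dimension exactly when it has strongly sublinear separators (Theorem~\ref{thm:char}). Thus a purely combinatorial condition, satisfied for example by planar graphs and by graphs excluding a fixed minor \cite{ast}, already forces a mixed geometry.

We then find the cost of using a fixed space for the same graphs (Theorem~\ref{thm:dim}). The worst-case dimension has order $\log n/\log\log n$ in Euclidean space, and order $\sqrt{\log n/\log\log n}$ in both hyperbolic space and the joint space. If the dimension $d$ is instead held fixed, the worst-case number of nodes that must be crowded near one node is $n^{\Theta(1/d)}$ (Theorem~\ref{thm:load}).

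The closest earlier results are the following. Krauthgamer and Lee \cite{kl} proved that a class has injective Lipschitz maps into a fixed lattice exactly when it has polynomial growth. Miller, Teng, Thurston and Vavasis \cite{mttv} derived small separators from representations by balls. Dvo\v{r}\'ak, McCarty and Norin \cite{dmn} extended this to comparable convex shapes while seeking a characterization modeled on \cite{kl}. Hume, Mackay and Tessera \cite{hmt} showed that a connected unimodular Lie group has a strongly sublinear separation profile exactly when it has a regular map (coarsely, a Lipschitz map of bounded multiplicity) into a joint space. The product of a $3$-regular tree and a line has no sphere packing in any dimension \cite{bs}, although it does map regularly into a joint space. Finally, every bounded-degree graph can be decoded from $O(\log n)$ Euclidean dimensions \cite{fm}.

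Our results go beyond these in three respects. Theorem~\ref{thm:char} is a characterization in the style of \cite{kl} that covers all bounded-degree classes with strongly sublinear separators, including those of exponential growth. It uses a different model from the convex shapes of \cite{dmn}. Our hyperbolic upper bound assumes neither hyperbolicity nor a given geometric representation. Our lower bounds show, with matching orders, that the equivalence of \cite{hmt} fails for graph classes. All results concern what can be represented, and we make no claim about what a particular network learns.

\section{Background}\label{sec:background}

In this section, we fix the spaces, the graphs and the decoding rule. Graphs $G=(V,E)$ are finite and simple, and $n=|V|\geq2$. The path metric $d_G$ is infinite between components. Balls are closed and logarithms have base $2$.

\subsection{Hyperbolic geometry}

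Let $\D_c^b$ be the Poincar\'e ball of dimension $b$ and curvature $-c$, where $c>0$. Its metric balls are Euclidean balls. A \emph{joint space} of dimension $a+b$ is $\R^a\times\D_c^b$ with the $\ell_2$ product metric, where $a,b\geq0$ and $c$ is arbitrary.

For constructions we use the half-space model of curvature $-1$. Its points are pairs $(x,y)\in\R^{b-1}\times(0,\infty)$. The distance between $(x,y)$ and $(x',y')$ is $\operatorname{arcosh}(1+Q/2)$, where
\begin{equation}\label{eq:Q}
Q=\frac{\|x-x'\|^2+(y-y')^2}{yy'}.
\end{equation}
Rescaling the metric gives every other curvature.

\subsection{Separators}

A \emph{balanced separator} of a $t$-node graph is a set of nodes whose removal leaves components with at most $2t/3$ nodes each.

\begin{definition}
For $\Delta\geq2$, $K\geq1$ and $0<\epsilon\leq1$, let $\calS=\calS(\Delta,K,\epsilon)$ consist of the graphs of maximum degree at most $\Delta$ in which every $t$-node subgraph has a balanced separator of size at most $Kt^{1-\epsilon}$. A bounded-degree class has \emph{strongly sublinear separators} if it lies in some such $\calS$.
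\end{definition}

Unless stated otherwise, constants and $O(\cdot)$ terms depend only on $\Delta,K,\epsilon$.

A \emph{depth-$r$ minor} is a subgraph of a graph obtained by contracting disjoint connected subgraphs of radius at most $r$. Dvo\v{r}\'ak and Norin \cite{dn} proved that the depth-$r$ minors of graphs in $\calS$ have average degree bounded by a polynomial in $r$; see also \cite{er}. We use the following consequence.

\smallskip\noindent
\textbf{(DN)} There is an integer constant $q\geq1$ such that, for every integer $r\geq2$, no graph in $\calS$ has the complete graph on $r^q$ nodes as a depth-$r$ minor.

\subsection{Decoding links from distances}

The Fermi--Dirac decoder of \cite{hgcn,jsgnn} is decreasing in the distance, so thresholding its output amounts to thresholding the distance. Since the curvature is free, we normalize the threshold to $1$.

\begin{definition}
A \emph{layout} of $G$ in a metric space is a map on $V$ that puts adjacent nodes at distance at most $1$. For $0<\gamma\leq1$, its \emph{$\gamma$-load} is the largest number of nodes at distance less than $1+\gamma$ from one node, that node included. A layout is a \emph{representation with margin $\gamma$} if distinct non-adjacent nodes are at distance at least $1+\gamma$.
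\end{definition}

A representation decodes all links correctly, and its $\gamma$-load is at most $\Delta+1$.

\section{Node-Specific Spaces}\label{sec:node}

In this section, we first assign a scale to every node. We then use this scale to select the node's space.

\subsection{Local geometry and heights}

\begin{definition}
A \emph{height function} is a map $h:V\to\Z$ with $|h(u)-h(v)|\leq1$ for every edge $uv$. We write $G_j$ for the subgraph induced by the nodes of height at most $j$, and $B_j(v,r)$ for a ball in the path metric of $G_j$.
\end{definition}

A lattice has polynomial growth with all heights equal. In a rooted binary tree, we may take minus the depth as the height, and then exponential growth occurs only across heights. Small separators always allow such a splitting. The following is proved in Appendix~\ref{app:height}.

\begin{Proposition}\label{prop:height}
There is an integer constant $p\geq1$ such that every $G\in\calS$ has a height function with $0\leq h\leq\log n$ and
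\begin{equation}\label{eq:growth}
\bigl|\{w\in B_j(v,r):h(w)\geq j-k\}\bigr|\leq(2^{k+1}r)^p
\end{equation}
for all integers $j$ and $k\geq0$, all $r\geq1$ and all nodes $v$ of $G_j$.
\end{Proposition}

The growth in \eqref{eq:growth} is Euclidean in $r$ and hyperbolic in $k$. The heights are obtained by minimizing a single loss in which nodes of equal height repel each other.

Proposition~\ref{prop:height} is related to the recent theorem that strongly sublinear separators imply polynomial strong coloring numbers, with one order for all radii \cite{scol}. Ordering the nodes by height and taking $k=0$ recovers the bounded-degree case of that theorem, for which we claim no novelty. Our embeddings also use the dependence on $k$ and the fact that neighbors have almost equal heights.

\subsection{Space selection}

Consider a layout $v\mapsto(f(v),x(v),y(v))$ in a joint space, where $f$ is the Euclidean part and $(x,y)$ are half-space coordinates. Think of $\log y(v)$ as the height of $v$. The slice $y=2^j$ is a Euclidean space, and a node below it projects to the point
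\[
x_j(v)=\bigl(f(v),\,2^{-j}x(v)\bigr).
\]
Edges below the slice have bounded length in this projection. Passing from $x_j$ to $x_{j+1}$ halves the hyperbolic coordinates and keeps the Euclidean ones, at every node alike. We now let this passage vary from node to node.

\begin{definition}\label{def:ns}
A \emph{node-specific representation} of dimension $d$ and margin $\gamma$ consists of a height function $h$ and a layout $x_j$ of $G_j$ in $\R^d$ for every $j\in\Z$, such that
\[
\|x_j(u)-x_j(v)\|\geq1+\gamma
\]
whenever $u,v$ are distinct, non-adjacent and have heights in $\{j-1,j\}$.
\end{definition}

Node $v$ selects the space with index $h(v)$. Distinct nodes $u,v$ are adjacent exactly when their heights differ by at most $1$ and they are within distance $1$ in the space selected by the higher node. Hence $v$ needs to store only $h(v)$, $x_{h(v)}(v)$ and $x_{h(v)+1}(v)$, which is $2d+1$ numbers. The requirement that $x_j$ keep all lower edges short is inherited from the joint space and ties the levels together. Definition~\ref{def:ns} formalizes the idea of node-specific geometry, and it is not the attention layer of \cite{jsgnn}.

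\begin{Theorem}\label{thm:char}
For a class $\mathcal C$ of graphs of bounded maximum degree, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal C$ has strongly sublinear separators.
\item[(b)] There are $d$ and $\gamma>0$ such that every graph in $\mathcal C$ has a node-specific representation of dimension $d$ and margin $\gamma$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:char}.

\section{Comparison With Fixed Spaces}\label{sec:compare}

In this section, we measure the cost of placing the same graphs in one Euclidean, hyperbolic or joint space. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Exact link decoding}

\begin{Theorem}\label{thm:dim}
\begin{enumerate}
\item[(a)] There is $\gamma_0=\gamma_0(\Delta)>0$ such that, for large $n$, every $n$-node graph in $\calS$ has representations with margin $\gamma_0$ in a hyperbolic space of dimension $O(\sqrt{\log n/\log\log n})$ and in a Euclidean space of dimension $O(\log n/\log\log n)$. The curvature depends only on $\Delta$.
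\item[(b)] For every $0<\gamma\leq1$ there is $c_\gamma>0$ with the following property. For all large $n$, some $n$-node graph in $\calS(3,9,1/2)$ has no representation with margin $\gamma$ in any joint space of dimension at most $c_\gamma\sqrt{\log n/\log\log n}$. Some $n$-node graph in the same class needs Euclidean dimension at least $c_\gamma\log n/\log\log n$.
\end{enumerate}
\end{Theorem}

Table~\ref{tab:dim} collects these orders. In the worst case, adding a Euclidean factor to a hyperbolic space saves only a constant factor. Node-specific selection removes the dependence on $n$.

\begin{table}[!t]
\centering
\caption{Worst-case dimension over $n$-node graphs in $\calS(\Delta,K,\epsilon)$, for fixed $\Delta\geq3$, $K\geq9$, $\epsilon\leq1/2$ and fixed margin $\gamma\leq\gamma_0$.}
\label{tab:dim}
\begin{tabular}{@{}ll@{}}
\toprule
Space & Dimension\\
\midrule
Euclidean & $\Theta(\log n/\log\log n)$\\
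Hyperbolic & $\Theta(\sqrt{\log n/\log\log n})$\\
Euclidean $\times$ hyperbolic & $\Theta(\sqrt{\log n/\log\log n})$\\
Node-specific & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Fixed dimension}

When the dimension is fixed in advance and every true link must be accepted, the load measures how many candidates a node cannot reject with the required margin.

\begin{Theorem}\label{thm:load}
There is a constant $C$ such that, for every $d\geq2$, every $n$-node graph in $\calS$ has a layout in $\D_1^d$ with $1$-load at most $2^{Cd}n^{C/d}$. Conversely, for every $d\geq2$ there is $c_d>0$ such that, for all large $n$, some $n$-node graph in $\calS(3,9,1/2)$ has $1$-load at least
\[
c_d\,n^{1/(d+2)}(\log n)^{-d}
\]
in every layout in every joint space of dimension $d$.
\end{Theorem}

The upper bound is a converse to the geometric separator theorem. If $n$ balls in $\R^d$ cover no point more than $P$ times, their intersection graph has a balanced separator of size $O_d(P^{1/d}n^{1-1/d})$ \cite{mttv}. Now take the balls of hyperbolic radius $1/2$ around the points of our layout. For every $\eta>0$, they exhibit each graph in $\calS$ as a subgraph of such an intersection graph, with $P=O_\eta(n^\eta)$ and $d=O(1+1/\eta)$.

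\subsection{The hard graphs and their hyperbolicity}

The lower bounds for joint spaces come from one explicit family. Start with the complete binary tree of depth $\ell+k$, whose nodes are the binary strings of length at most $\ell+k$. Identify the strings of length $\ell$ with the integers $0,\ldots,2^\ell-1$. Every leaf is then a concatenation $sz$, where $s$ is such an integer and $z\in\{0,1\}^k$. Join $sz$ to $(s+1)z$ for all $z$ and all $s<2^\ell-1$. We call the new edges \emph{horizontal} and denote the resulting graph by $\Gamma_{\ell,k}$.

\begin{Proposition}\label{prop:hard}
Let $\ell\geq1$ and $k\geq2$.
\begin{enumerate}
\item[(a)] $\Gamma_{\ell,k}$ belongs to $\calS(3,9,1/2)$, and each of its $2$-hop neighborhoods induces a tree. Both statements remain true after a path is attached to the root.
\item[(b)] If $d\geq2$ and $k=(d+1)\ell$, then every layout of $\Gamma_{\ell,k}$ in a joint space of dimension at most $d$ has $\gamma$-load at least
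\[
2^\ell\Bigl(\frac{\gamma}{4320\,d^2\ell}\Bigr)^d.
\]
\end{enumerate}
\end{Proposition}

By (a), the $2$-hop geometric hyperbolicity used in \cite{jsgnn} vanishes at every node. Its distribution is therefore the same for these graphs as for a tree, although a tree needs only two hyperbolic dimensions \cite{sarkar}. So this statistic alone does not determine whether a low-dimensional hyperbolic or joint space is adequate.

\section{Conclusion}\label{sec:conclusion}

For bounded-degree graphs, node-specific representations of bounded dimension exist exactly in the classes with strongly sublinear separators. Requiring all nodes to share one Euclidean and one hyperbolic factor raises the worst-case dimension to order $\sqrt{\log n/\log\log n}$.

The lower bounds concern distance decoders and a single hyperbolic factor. Some restriction of this kind is necessary. Given a proper edge coloring with $\Delta+1$ colors, a hyperbolic plane of sufficiently negative curvature can store the names of the edges of one color, and of the nodes they miss, as almost equidistant points. A product of $\Delta+1$ such planes then decodes any graph of maximum degree $\Delta$, whatever its geometry.

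We have not optimized the constants, and we have not shown that the loss defining the heights can be minimized efficiently. It would be useful to know whether a differentiable version of that loss can guide space selection in a trained model.

\appendices

\section{Proof of Proposition~\ref{prop:height}}\label{app:height}

We first show that a few nodes block many short paths. The use of a flow of least quadratic congestion follows Biswal, Lee and Rao \cite{blr}. A double subdivision is used in a similar way in \cite{korlok}.

\begin{Lemma}\label{lem:block}
Put $q_1=8q+4$. Let $G\in\calS$, let $R\geq2$ be an integer, and call a path \emph{short} if it has at most $R$ nodes. Suppose that every two nodes of a nonempty set $A$ are joined by a short path. Then there is a set $Z$ with $|Z|\leq R^{q_1}$ such that, for at least $R^{-q_1}|A|^2$ pairs $(x,y)\in A^2$, every short path from $x$ to $y$ meets $Z$.
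\end{Lemma}

\begin{proof}
For each pair in $A^2$, choose a probability distribution on its short paths. Let $P$ be the resulting random path for a uniformly random pair, and put $f(z)=\Prob(z\in P)$. Choose the distributions to minimize $\sigma=\sum_zf(z)^2$. Two independent copies of $P$ intersect with probability at most $\sigma$.

We claim that $\sigma\geq1/(2t^4)$, where $t=(2R)^q$. Sample independent uniform nodes $x_i$ and $x_{ij}$ of $A$, for $i\neq j$ in $\{1,\ldots,t\}$. Then independently sample a path from $x_i$ to $x_{ij}$ for all $i\neq j$, and a \emph{middle} path from $x_{ij}$ to $x_{ji}$ for all $i<j$. Two paths whose four endpoints have different indices are independent copies of $P$. There are fewer than $2t^4$ such pairs of paths. If the claim fails, then in some outcome no such pair intersects.

In that outcome, let $X_i$ be the union over $j$ of the paths from $x_i$ to $x_{ij}$. The sets $X_i$ are pairwise disjoint. The middle paths are pairwise disjoint, and the one for $i<j$ joins $X_i$ to $X_j$ and avoids every other $X_l$. Take a minimal subpath of it from $X_i$ to $X_j$, and add its interior to $X_i$. This gives a complete graph on $t$ nodes as a depth-$2R$ minor, contrary to (DN).

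Let $D(x,y)$ be the minimum of $\sum_{z\in P'}f(z)$ over short paths $P'$ from $x$ to $y$. Every path of positive probability attains this minimum, since otherwise moving a little probability would decrease $\sigma$. Hence the mean of $D$ over $A^2$ is $\sigma$. As $D\leq R$, at least a fraction $\sigma/(2R)$ of the pairs have $D\geq\sigma/2$. Every short path for such a pair meets
\[
Z=\{z:f(z)\geq\sigma/(2R)\}.
\]
Since $\sum_zf(z)\leq R$, we have $|Z|\leq2R^2/\sigma$. Both bounds now follow from $2R^2/\sigma\leq4R^2(2R)^{4q}\leq R^{q_1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:height}]
Put $\lambda=2\Delta^2$ and $s=3q_1+\log\lambda+2$. For a height function $h\geq0$, let $V_i=h^{-1}(i)$ and
\[
\rho_i(x,y)=\min_P\sum_{z\in P}2^{\max\{h(z)-i,\,0\}},
\]
where $P$ runs over the paths from $x$ to $y$ and the sum includes the endpoints. Then $\rho_i\geq1$, it satisfies the triangle inequality, and it cannot decrease when heights increase. With $\infty^{-s}=0$, define the loss
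\[
\calE(h)=\sum_{i\geq0}\lambda^i\sum_{x,y\in V_i}\rho_i(x,y)^{-s}.
\]
The diagonal terms give $\calE(h)\geq\lambda^{\max h}$, while $\calE(0)\leq n^2$. So a minimizer $h$ exists, and it satisfies $h\leq\log n$. For this $h$, put
\[
U=\max_{i\geq0,\;z\in V}\ \sum_{y\in V_i}\rho_i(z,y)^{-s}.
\]
We have $1\leq U<\infty$, and we show that $U$ is bounded by a constant.

Fix $i$, $z$ and $R=2^e$ with $e\geq0$ an integer. Suppose that $A=\{y\in V_i:\rho_i(z,y)\leq R\}$ is nonempty. Any two of its nodes satisfy $\rho_i\leq2R$, so they are joined by a path with at most $2R$ nodes. Lemma~\ref{lem:block} with parameter $4R$ gives a set $Z$ and at least $(4R)^{-q_1}|A|^2$ \emph{blocked} pairs. Put $T=i+e+2$ and
\[
h'(v)=\max\{h(v),\,T-d_G(v,Z)\}.
\]
This is again a nonnegative height function. Call $v$ \emph{raised} if $h'(v)>h(v)$.

First consider the terms of $\calE(h')$ with no raised node. Each is at most the corresponding term of $\calE(h)$. A blocked pair contributes at least $\lambda^i(2R)^{-s}$ to $\calE(h)$. If neither of its nodes is raised, it contributes at most $\lambda^i(4R)^{-s}$ to $\calE(h')$. Indeed, each path joining the pair has more than $4R$ nodes or contains a node of $Z$, whose new cost is at least $4R$. So the terms with no raised node sum to at most
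\begin{equation}\label{eq:gain}
\calE(h)-\tfrac12\lambda^i(2R)^{-s}(4R)^{-q_1}|A|^2.
\end{equation}

Next consider the terms with a raised node. A raised node of new height $T-t$ is at distance $t$ from $Z$, so there are $m_t\leq|Z|\Delta^t$ such nodes. The terms pairing one of them with the unraised nodes of that height sum to at most $2U\lambda^{T-t}$, counting both orders. Hence the terms with a raised node sum to at most
\begin{equation}\label{eq:cost}
\sum_{t\geq0}\lambda^{T-t}(2Um_t+m_t^2)\leq6U|Z|^2\lambda^T.
\end{equation}

We have $\calE(h')\geq\calE(h)$ and $\lambda^{T-i}=(4R)^{\log\lambda}$. Therefore \eqref{eq:gain} and \eqref{eq:cost} give
\[
|A|^2\leq12U(4R)^{s+3q_1+\log\lambda}=12U(4R)^{2s-2}.
\]
Group the nodes $y$ in the definition of $U$ according to the integer $e\geq0$ with $2^{e-1}<\rho_i(z,y)\leq2^e$. This yields
\[
U\leq\sum_{e\geq0}4\sqrt U\,(4\cdot2^e)^{s-1}\,2^{-(e-1)s}=2\cdot8^s\sqrt U.
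\]
Thus $U\leq U_0:=4\cdot64^s$.

Finally, a node $w$ counted in \eqref{eq:growth} has one of $k+1$ heights $i$, and satisfies $\rho_i(v,w)\leq2^k(r+1)\leq2^{k+1}r$. There are at most $(k+1)U_0(2^{k+1}r)^s$ such nodes. Any integer $p\geq s+1+\log U_0$ therefore works.
\end{proof}

\section{Three Auxiliary Lemmas}\label{app:aux}

The first lemma uses exponential shifts, as in \cite{mpx}. Metrics may take the value $\infty$.

\begin{Lemma}\label{lem:field}
Let $(X,\rho)$ be a finite metric space, let $\alpha,r>0$ and let $b\geq1$ be an integer. There is a random map $\Psi:X\to\R^b$ with the following properties.
\begin{enumerate}
\item[(i)] Always $\|\Psi\|\leq1$, and each coordinate is $\alpha/\sqrt b$-Lipschitz.
\item[(ii)] There are independent random variables, one for each point of $X$, such that $\Psi(v)$ depends only on those in $B(v,r)$.
\item[(iii)] If $t\geq|B(v,r)|e^{-\alpha r}$, then $\Psi(v)$ lies in any given ball of radius $t$ with probability at most $(64t)^{b/2}$.
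\end{enumerate}
\end{Lemma}

\begin{proof}
Take independent standard exponential variables $\zeta_u$, and put
\[
\phi(v)=\max_{u\in X}\bigl(\min\{\zeta_u,\alpha r\}-\alpha\rho(u,v)\bigr).
\]
Let $\psi(v)=\dist(\phi(v),2\Z)\in[0,1]$. Both functions are $\alpha$-Lipschitz. The term $u=v$ is nonnegative, so only $u\in B(v,r)$ matters. Let $\Psi=b^{-1/2}(\psi_1,\ldots,\psi_b)$, where the $\psi_i$ are independent copies of $\psi$. This gives (i) and (ii).

Outside an event of probability at most $t$, we have $\phi(v)=\phi^*$, where $\phi^*=\max_{u\in B(v,r)}(\zeta_u-\alpha\rho(u,v))$. Condition on the point attaining this last maximum and on the variables at all other points. By memorylessness, $\phi^*$ is then a constant plus a standard exponential. For an interval $I$, the set $\{x:\dist(x,2\Z)\in I\}$ has period $2$ and measure at most $2|I|$ per period. Hence
\[
\Prob(\psi(v)\in I)\leq\frac{2|I|}{1-e^{-2}}+t\leq3|I|+t.
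\]
If $\|\Psi(v)-z\|\leq t$, then at least half of the indices satisfy $|\psi_i(v)-\sqrt b\,z_i|\leq2t$. When $13t\leq1$, this has probability at most $2^b(13t)^{b/2}\leq(64t)^{b/2}$. Otherwise (iii) is trivial.
\end{proof}

The next lemma converts estimates for pairs into a bound on the largest cluster.

\begin{Lemma}\label{lem:crowd}
Let $(X(v))_{v\in A}$ be random vectors, where $|A|\leq n$. Let $t>0$, $N\geq1$ and $\pi:A^2\to[0,\infty)$, with $\sum_v\pi(v,w)\leq N$ for every $w$. Suppose the following holds for every nonempty $S\subset A$ and $v\in A\setminus S$: given $(X(w))_{w\in S}$, the conditional probability that $X(v)$ lies in any ball of radius $t$ is at most $\max_{w\in S}\pi(v,w)$. Then, with probability at least $1-n^{-3}$, each $v_0\in A$ has at most $11N\log n$ nodes $v\in A$ with $\|X(v)-X(v_0)\|\leq t$.
\end{Lemma}

\begin{proof}
Fix $v_0$, and let $\nu$ count such nodes other than $v_0$. Distinct nodes $v_1,\ldots,v_k\neq v_0$ are all counted with probability at most $\prod_{i=1}^k\sum_{l<i}\pi(v_i,v_l)$. Summing over $v_k$, then over $v_{k-1}$, and so on, gives at most $k!N^k$. Thus $\mathbb E\binom{\nu}{k}\leq N^k$. If $\nu\geq2Nk$, then $\binom{\nu}{k}\geq(2N)^k$, so this event has probability at most $2^{-k}$. Take $k=\lceil4\log n\rceil$ and sum over $v_0$.
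\end{proof}

The last lemma turns a layout of small load into a representation. It is a local version of the dimension reduction idea of Frankl and Maehara \cite{fm}.

\begin{Lemma}\label{lem:sharp}
Let $G\subseteq H$ be graphs on $V$ of maximum degrees at most $\Delta$ and $M\geq2$, respectively. There is a map $\xi:V\to\R^{O(\log M)}$ such that $\|\xi(v)\|^2$ is within $0.01$ of $\Delta$ for all $v$, and $\langle\xi(u),\xi(v)\rangle$ is within $0.01$ of $\mathbf 1_{uv\in E(G)}$ for all $uv\in E(H)$.
\end{Lemma}

\begin{proof}
Greedily choose a coloring $\chi$ with at most $4M^3$ colors in which distinct nodes within $H$-distance $3$ have different colors. To each set $I$ of one or two colors assign a unit vector $e_I$, so that vectors of different sets have inner product at most $0.01/\Delta^2$ in absolute value. By Hoeffding's inequality, normalized random sign vectors of dimension $O(\log M)$ achieve this with positive probability. Put
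\[
\xi(v)=\sqrt{\Delta-\deg_Gv}\;e_{\{\chi(v)\}}+\sum_{w:\,vw\in E(G)}e_{\{\chi(v),\chi(w)\}}.
\]
The index sets in this expression are distinct. The coefficients sum to at most $\Delta$, and their squares sum to $\Delta$. If $uv\in E(H)$, then $\chi$ is injective on the union of the closed $G$-neighborhoods of $u$ and $v$. So $\xi(u)$ and $\xi(v)$ share one index set if $uv\in E(G)$, and none otherwise. Expanding the inner products proves the lemma.
\end{proof}

In particular, suppose that $x$ is a Euclidean layout of $G$. Under the map $(x,\xi)$, the squared distance between $u$ and $v$ is
\begin{equation}\label{eq:sharp}
\begin{cases}
\leq2\Delta-0.9,&\text{if }uv\in E(G),\\
\geq2\Delta-0.1,&\text{if }uv\in E(H)\setminus E(G),\\
\geq2\Delta,&\text{if }\|x(u)-x(v)\|^2\geq2\Delta.
\end{cases}
\end{equation}
After rescaling, the last two cases have a positive margin depending only on $\Delta$.

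\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

We need a version of the theorem of Krauthgamer and Lee \cite{kl} for metrics that need not be graph metrics. As in their work, the proof uses the Lov\'asz local lemma.

\begin{Lemma}\label{lem:kl}
For every integer $p\geq1$ and every $W>0$ there are $d$ and $r_*$ with the following property. Let $(X,\rho)$ be a finite metric space whose balls of radius $r\geq1$ have at most $(4r)^p$ points. Then there is $x:X\to\R^d$ with $d^{-1/2}$-Lipschitz coordinates such that $\|x(u)-x(v)\|\geq W$ whenever $\rho(u,v)>r_*$.
\end{Lemma}

\begin{proof}
Parts at infinite distance can be treated separately and translated apart, so assume that all distances are finite. Put $d=8(26p+1)$. Let $\beta_0$ be large in terms of $p$ and $W$, and set $\beta_{i+1}=\beta_i^4$, $r_i=\beta_i^3$ and $r_*=2r_0$. Choose $I$ with $2r_{I+1}\geq\diam X$. We take
\[
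x=\sum_{i=0}^I\beta_i\Psi_i,
\]
where $\Psi_i$ is an outcome of Lemma~\ref{lem:field} with $b=d$, $\alpha=\beta_i^{-2}$ and $r=r_i$. The Lipschitz bound holds because $\sum_i\beta_i^{-1}\leq1$.

We choose $\Psi_I,\ldots,\Psi_0$ in this order, so that
\begin{equation}\label{eq:lll}
\Bigl\|\sum_{l\geq i}\beta_l\bigl(\Psi_l(u)-\Psi_l(v)\bigr)\Bigr\|>\beta_i^{1/2}
\end{equation}
for all pairs with $2r_i<\rho(u,v)\leq2r_{i+1}$. Fix the maps with $l>i$. For such a pair, $\Psi_i(u)$ and $\Psi_i(v)$ are independent. Also $(4r_i)^pe^{-\beta_i}\leq\beta_i^{-1/2}$. So \eqref{eq:lll} fails with probability at most $(64\beta_i^{-1/2})^{d/2}\leq\beta_i^{-d/8}$.

This failure event shares variables only with events of pairs contained in $B(u,6r_{i+1})$. Including itself, there are at most $(24\beta_i^{12})^{2p}\leq\beta_i^{26p}$ of them. Since $e\,\beta_i^{26p}\beta_i^{-d/8}\leq1$, the local lemma provides $\Psi_i$.

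The terms with $l<i$ change the difference by at most $2\sum_{l<i}\beta_l\leq4\beta_i^{1/4}$. The final distance is therefore at least $\beta_i^{1/2}-4\beta_i^{1/4}\geq W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (a), and take $h$ from Proposition~\ref{prop:height}. Let $X_j$ be the set of nodes of height $j-1$ or $j$, with the metric of $G_j$. By \eqref{eq:growth} with $k=1$, Lemma~\ref{lem:kl} applies to $X_j$, and we take $W=\sqrt{2\Delta}$. A real Lipschitz function extends from a subset of a metric space with the same constant. Extending each coordinate on each component of $G_j$ gives a layout of $G_j$.

Let $H$ consist of $G_j$ together with all pairs of $X_j$ at $G_j$-distance at most $r_*$. Its maximum degree is bounded by a constant. Append the map of Lemma~\ref{lem:sharp} for $G_j\subseteq H$ and rescale. By \eqref{eq:sharp}, the result is a layout $x_j$ as in Definition~\ref{def:ns}, with constant dimension and margin.

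Now assume (b), and let $\Delta$ bound the degrees. Node-specific representations restrict to induced subgraphs, and deleting edges preserves separators. It is thus enough to separate a $t$-node graph that has such a representation.

Let $R=\lceil t^{1/(2d+2)}\rceil+1$. Delete the nodes whose height lies in a uniformly random residue class modulo $R$. In each space $j$, take a uniformly shifted grid of cubical cells of side $R^2$. Also delete $v$ if $x_j(v)$ is within distance $1$ of a grid hyperplane for some $j$ with $h(v)\leq j<h(v)+R$. Each node is deleted with probability at most $(2d+1)/R$. Fix an outcome with at most $(2d+1)t/R$ deleted nodes.

A connected subgraph of the remainder uses fewer than $R$ consecutive heights. If its greatest height is $j$, then $x_j$ maps all of it into one cell. Divide this cell into $(dR^2)^d$ cubes of diameter at most $1$. The nodes of height $j$ in one small cube form a clique. So the subgraph has at most $(\Delta+1)(dR^2)^d$ nodes of height $j$.

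As long as some component has more than $2t/3$ nodes, delete its highest nodes. This stops within $R$ rounds. The total number of deleted nodes is at most
\[
(2d+1)t/R+(\Delta+1)d^dR^{2d+1}=O_{d,\Delta}\bigl(t^{1-1/(2d+2)}\bigr),
\]
which proves (a).
\end{proof}

\section{Upper Bounds in Theorems~\ref{thm:dim} and~\ref{thm:load}}\label{app:upper}

Let $G\in\calS$, take $h$ from Proposition~\ref{prop:height}, and let $m\geq2$ be an integer. Put
\[
g(v)=\lfloor h(v)/m\rfloor,\qquad y(v)=2^{h(v)/m}.
\]
For a map $X$ from $V$ to a Euclidean space, let
\[
A_X(v)=\{w:g(w)=g(v),\ \|X(w)-X(v)\|\leq2^{g(v)}\}.
\]

\begin{Lemma}\label{lem:lift}
Suppose that $X:V\to\R^{O(m)}$ satisfies $|A_X(v)|\leq M$ for all $v$, and $\|X(v)-X(w)\|\leq6\min\{y(v),y(w)\}$ for every edge $vw$. Under the map $v\mapsto(X(v)/12,\,y(v))$, the quantity $Q$ in \eqref{eq:Q} is at most $1/2$ on edges. For any constant $W$, each node has $Q\leq W$ with at most $2^{O(m)}M$ nodes.
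\end{Lemma}

\begin{proof}
Since $2^{1/m}-1\leq1/m$, edges have $Q\leq1/4+m^{-2}\leq1/2$. If $v,w$ have $Q\leq W$, then $y(v)$ and $y(w)$ are within a factor $W+2$, and $\|X(v)-X(w)\|=O(y(v))$. Given $v$, there are thus $O(1)$ possible values $i$ of $g(w)$. For each of them, a volume argument covers the possible positions $X(w)$ by $2^{O(m)}$ sets of diameter at most $2^i$. Each set holds at most $M$ nodes with $g=i$.
\end{proof}

The main step sums random maps over scales, in the manner of Assouad's embedding \cite{assouad}. Here each scale uses the metric of a different subgraph.

\begin{Lemma}\label{lem:main}
There is $X:V\to\R^{2(pm+1)}$ such that $\|X(v)-X(w)\|\leq2\min\{y(v),y(w)\}$ for every edge $vw$, and
\[
|A_X(v)|\leq2^{O(m+(\log n)/m)}\quad\text{for all }v.
\]
\end{Lemma}

\begin{proof}
Put $b=2(pm+1)$, $J=\lceil2(\log n)/m\rceil$, $\alpha=2^{-J-1}$ and $r=2^{J+1}(J+\log n)$. Then $ne^{-\alpha r}\leq2^{-J}$. Let $G^{(j)}=G_{(j+1)m-1}$, which is induced by the nodes with $g\leq j$. For $0\leq j\leq J$, take independent maps $\Psi_j$ from Lemma~\ref{lem:field} for the path metric of $G^{(j)}$. Define
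\[
X(v)=\sum_{j=g(v)}^J2^j\Psi_j(v).
\]
For an edge $vw$ with $h(v)\leq h(w)$, we have $g(w)\leq g(v)+1$, and so
\[
\|X(v)-X(w)\|\leq2^{g(v)}+\alpha\sum_{j=0}^J2^j\leq2y(v).
\]

Fix a nonempty class $A=g^{-1}(i)$, and note that $J-i\geq(\log n)/m>0$. For $v,w\in A$, let $\kappa(v,w)$ be the largest $k\in\{0,\ldots,J-i\}$ for which their distance in $G^{(i+k)}$ exceeds $2r$. Put $\kappa(v,w)=0$ if there is no such $k$. We apply Lemma~\ref{lem:crowd} with $t=2^i$ and
\[
\pi(v,w)=\bigl(64\cdot2^{-\kappa(v,w)}\bigr)^{b/2}.
\]

To check its hypothesis, let $k=\min_{w\in S}\kappa(v,w)$. There is nothing to prove if $k=0$. Otherwise, $v$ is at distance more than $2r$ from $S$ in $G^{(i+k)}$, because distances can only increase in a subgraph. Hence $\Psi_{i+k}(v)$ is independent of the family consisting of $(X(w))_{w\in S}$ and the other summands of $X(v)$. Lemma~\ref{lem:field}(iii), with radius $2^{-k}\geq2^{-J}$, gives the required bound.

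Next fix $w$ and count the nodes $v\in A$ with $\kappa(v,w)=k$. If $k<J-i$, they lie within distance $2r$ of $w$ in $G^{(i+k+1)}$ and have height at least $im$. By \eqref{eq:growth}, there are at most $(2^{(k+2)m}\cdot2r)^p$ of them. This bound also holds for $k=J-i$, since then $n\leq2^{km}$. Therefore
\begin{align*}
\sum_v\pi(v,w)&\leq\sum_{k\geq0}\bigl(2^{(k+2)m}\cdot2r\bigr)^p\,2^{(6-k)(pm+1)}\\
&\leq2^{O(m)}r^p.
\end{align*}
Since $m+(\log n)/m\geq2\sqrt{\log n}$, both $r$ and $\log n$ are at most $2^{O(m+(\log n)/m)}$. Lemma~\ref{lem:crowd} and a union bound over the at most $n$ classes finish the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:load}]
Let $m=\lfloor(d-3)/(2p)\rfloor$. If $m<2$, a constant map suffices when $C$ is large. Otherwise, combine Lemmas~\ref{lem:main} and~\ref{lem:lift} with $W=6$. The dimension is $2pm+3\leq d$. Edges have length at most $\operatorname{arcosh}(5/4)<1$, and distance less than $2$ implies $Q<6$.
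\end{proof}

To gain the factor $\log\log n$, we use one more random map.

\begin{Lemma}\label{lem:tent}
Let $m$ be larger than a suitable constant, and let $b\geq1$ be an integer. There is a random map $Y:V\to\R^b$ that always satisfies $\|Y\|\leq m$ and $\|Y(v)-Y(w)\|\leq3$ on edges, and has the following property. If $d_G(v,S)>2m$, then given $(Y(w))_{w\in S}$, the conditional probability that $Y(v)$ lies in any ball of radius $1$ is at most $m^{-b/10}$.
\end{Lemma}

\begin{proof}
Put $T=\lfloor m^{1/3}\rfloor$. For each integer $s$, take an independent map $\Phi_s$ from Lemma~\ref{lem:field}, with $\alpha=1/T$ and $r=T^3$, on the subgraph induced by $\{v:|h(v)-sT|\leq T\}$. Let $\theta_s(v)=\max\{0,\,T-|h(v)-sT|\}$ and
\[
Y(v)=\sum_{s:\,\theta_s(v)>0}\theta_s(v)\Phi_s(v).
\]
At each node, at most two weights are nonzero and they sum to $T$. So $\|Y\|\leq T$. The ends of an edge have heights in a common interval $[sT,(s+1)T]$, on which only $\theta_s$ and $\theta_{s+1}$ can be nonzero. Thus $Y$ changes along the edge by at most $2+T\alpha=3$.

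Given $v$, choose $s$ with $\theta_s(v)\geq T/2$. Since $r\leq m$, the vector $\Phi_s(v)$ is independent of the family consisting of $(Y(w))_{w\in S}$ and the other summand of $Y(v)$. By \eqref{eq:growth}, an $r$-ball in the domain of $\Phi_s$ has at most $(2^{2T+1}T^3)^p$ nodes. For large $T$, this number times $e^{-T^2}$ is at most $2/T$. Lemma~\ref{lem:field}(iii) now bounds the probability by $(128/T)^{b/2}\leq m^{-b/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
For the hyperbolic bound, take $m=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and fix $X$ from Lemma~\ref{lem:main}. Then $|A_X(v)|\leq m^{O(m)}$. Take $Y$ from Lemma~\ref{lem:tent}, with $b=O(m)$ so large that $|A_X(v)|\,m^{-b/10}\leq1$ for all $v$.

For each $v$, apply Lemma~\ref{lem:crowd} to the vectors $y(w)Y(w)$, $w\in A_X(v)$, with $t=2^{g(v)}$. As $t\leq y(w)$, we may take $\pi=1$ on pairs within $G$-distance $2m$, and $\pi=m^{-b/10}$ on other pairs. Then $N=(\Delta+1)^{2m}+1$ is admissible. Since $\log n\leq2^{O(m)}$, a union bound over $v$ gives an outcome in which
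\[
X'(v)=\bigl(X(v),\,y(v)Y(v)\bigr)
\]
satisfies $|A_{X'}(v)|\leq2^{O(m)}$ for all $v$. On an edge $vw$ with $h(v)\leq h(w)$, the second component changes by at most $3y(v)+m(y(w)-y(v))\leq4y(v)$. So Lemma~\ref{lem:lift} applies to $X'$.

Let $Q$ refer to the map $(X'/12,y)$, and let $H$ join the distinct nodes with $Q\leq2\Delta$. Then $G\subseteq H$, and $H$ has maximum degree $2^{O(m)}$. Take $\xi$ from Lemma~\ref{lem:sharp}, and map $v$ to the point
\[
\bigl(X'(v)/12,\ y(v)\xi(v),\ y(v)\bigr)
\]
of a half-space of dimension $O(m)$. With $\tau=y(v)/y(w)$, the new value of \eqref{eq:Q} is
\[
Q^*=Q+\tau\|\xi(v)\|^2+\tau^{-1}\|\xi(w)\|^2-2\langle\xi(v),\xi(w)\rangle.
\]
On edges of $G$ we have $Q\leq1/2$ and $\tau+\tau^{-1}\leq2+m^{-2}$, so $Q^*\leq2\Delta-1$ for large $m$. On the other edges of $H$, the inequality $\tau+\tau^{-1}\geq2$ gives $Q^*\geq2\Delta-0.04$. On all remaining pairs, $Q^*\geq Q>2\Delta$. Dividing the metric by $\operatorname{arcosh}(\Delta+1/2)$ gives a representation whose margin and curvature depend only on $\Delta$.

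For the Euclidean bound, take $m=\lceil\log n/\log\log n\rceil$ and $b=20m$, so that $nm^{-b/10}\leq1$ for large $n$. Apply Lemma~\ref{lem:crowd} to $Y$ on all of $V$, with $t=1$ and $\pi$ as above. By a volume argument, some outcome of the layout $Y/3$ has at most $2^{O(m)}$ nodes within distance $\sqrt{2\Delta}$ of any node. Let $H$ join these pairs, and apply Lemma~\ref{lem:sharp} and \eqref{eq:sharp}. The total dimension is $O(m)$. We let $\gamma_0$ be the smaller of the two margins.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard} and the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:hard}(a)]
The maximum degree is $3$. A cycle must contain a leaf of the tree. If it also contains a node of depth less than $\ell$, its length is at least $2(k+1)\geq6$. Any other cycle lies in the Cartesian product of a path and a tree of depth $k$, so its length is even. It cannot have length $4$, because horizontal edges occur only at leaves. Thus there is no cycle of length at most $5$, and every $2$-hop neighborhood induces a tree.

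Consider a $t$-node subgraph and put $R=\lceil\sqrt t\,\rceil$. For some residue $\theta$, it contains at most $t/R$ leaves $sz$ with $s\equiv\theta\pmod R$. Delete them. Cutting after each $s\equiv\theta$ splits the nodes of depth $\ell$ into \emph{blocks} of at most $R$ consecutive integers, and no remaining horizontal edge runs between different blocks. We describe a tree decomposition of $\Gamma_{\ell,k}$ with the horizontal edges between blocks removed.

For each node $x$ of depth at most $\ell$, form a bag containing $x$, its parent if any, and every block whose minimal connecting subtree contains $x$. Arrange these bags as in the binary tree. Among the depth-$\ell$ descendants of $x$, such a block contains the first, the last, or the two middle ones. So the bag has at most $3R+2$ nodes.

For each block and each string $z$ of length at most $k$, form a bag containing the nodes $sz$ with $s$ in the block, together with their parents if $z$ is nonempty. Arrange these bags as the strings $z$ are arranged. Attach the bag of the empty string to the earlier bag of any one node of the block. These bags have at most $2R$ nodes.

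Any graph has, in each of its tree decompositions, a bag whose removal leaves components with at most half of its nodes. Hence our subgraph has a balanced separator of size at most $t/R+3R+2\leq9\sqrt t$. A path attached to the root creates no cycle, keeps the maximum degree $3$, and needs only bags of size $2$.
\end{proof}

For (b) we compare lengths with volumes, as in the extremal length arguments for sphere packings in \cite{bs}; see also \cite[Section~4]{dmn}. The top $\ell$ levels of the tree make the diameter logarithmic, which limits the help that a Euclidean factor can give.

\begin{proof}[Proof of Proposition~\ref{prop:hard}(b)]
By enlarging both factors, write the layout as $(f,\varphi):V\to\R^d\times\D_c^d$. Let $L$ be its $\gamma$-load. Let $B_v$ be the ball of hyperbolic radius $1/2$ around $\varphi(v)$, regarded from now on as a Euclidean ball in $\R^d$. The balls of adjacent nodes intersect.

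Every node is within $\ell+k\leq3d\ell$ steps of the root. Hence $f(V)$ is covered by at most $(15d\ell/\gamma)^d$ balls of radius $\gamma/2$. If $f(u)$ and $f(v)$ lie in one of these balls and $B_u$ meets $B_v$, then $u,v$ are at joint distance at most $\sqrt{1+\gamma^2}<1+\gamma$. So no point lies in more than
\[
P=L\,(15d\ell/\gamma)^d
\]
of the balls $B_v$.

Choose distinct points $\omega_z\in B_{0z}$ for $z\in\{0,1\}^k$, where $0z$ is the leaf with $s=0$. A smallest ball containing at least half of these points has positive radius. After applying a Euclidean similarity to all points and balls, we may assume that it is $B(0,1)$.

Put $w(v)=\min\{1,\diam B_v\}$ if $B_v$ meets $B(0,2)$, and $w(v)=0$ otherwise. In the first case, $B_v\cap B(0,3)$ contains a ball of diameter $w(v)$. Comparing volumes gives $\sum_vw(v)^d\leq6^dP$. By H\"older's inequality, every nonempty set $S$ of nodes satisfies
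\begin{equation}\label{eq:mean}
\frac1{|S|}\sum_{v\in S}w(v)\leq6\Bigl(\frac P{|S|}\Bigr)^{1/d}.
\end{equation}

Choose $z,z'\in\{0,1\}^k$ and $s\in\{0,\ldots,2^\ell-1\}$ independently and uniformly. Walk horizontally from $0z$ to $sz$, up the tree to $s$, down to $sz'$, and horizontally to $0z'$. Let $\Lambda$ be the sum of $w$ along this walk.

A ball of radius $1/2$ contains fewer than half of the points $\omega_{z'}$. So with probability at least $1/4$, we have $\|\omega_z\|\leq1$ and $\|\omega_z-\omega_{z'}\|>1/2$. The balls along the walk have a connected union containing both points. On this event, the function $\|\cdot-\omega_z\|$ therefore takes every value in $[0,1/2]$ on that union. The values in $[0,1/2]$ that it takes on a single $B_v$ have measure at most $w(v)$. Thus $\Lambda\geq1/2$ on this event, and $\mathbb E\Lambda\geq1/8$.

On the other hand, for each fixed $s'$, the leaf $s'z$ is uniform in a set of $2^k$ nodes. For $\ell\leq i\leq\ell+k$, the ancestor of $sz$ at depth $i$ is uniform in a set of $2^i$ nodes. The same holds with $z'$ in place of $z$. By \eqref{eq:mean},
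\begin{align*}
\mathbb E\Lambda&\leq12P^{1/d}\Bigl(2^\ell\,2^{-k/d}+\sum_{i\geq\ell}2^{-i/d}\Bigr)\\
&\leq36\,d\,P^{1/d}\,2^{-\ell/d},
\end{align*}
where we used $k=(d+1)\ell$ and $1-2^{-1/d}\geq1/(2d)$. Hence $P\geq2^\ell(288d)^{-d}$, which is the stated bound on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
A representation of $\Gamma_{\ell,k}$ with margin $\gamma$ has $\gamma$-load at most $4$. For $d\geq2$, take $\ell=\lceil C_\gamma d\log d\rceil$ and $k=(d+1)\ell$. If $C_\gamma$ is large in terms of $\gamma$, the bound in Proposition~\ref{prop:hard}(b) exceeds $4$. So this graph has no such representation in a joint space of dimension at most $d$.

The graph has $2^{O_\gamma(d^2\log d)}$ nodes. For $d=\lfloor c_\gamma\sqrt{\log n/\log\log n}\rfloor$ with $c_\gamma$ small and $n$ large, this is at most $n$. Attach a path to the root to reach exactly $n$ nodes. A representation of the new graph would restrict to one of $\Gamma_{\ell,k}$.

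For Euclidean space, take an $n$-node binary tree of depth at most $\log n$. A representation in $\R^a$ is covered by at most $(5\log n)^a$ balls of radius $1/2$. Each of them holds a clique, and so at most two nodes. Hence $a\geq\log(n/2)/\log(5\log n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:load}]
Take the largest $\ell$ with $2^{(d+2)\ell+1}\leq n$, and extend $\Gamma_{\ell,(d+1)\ell}$ to $n$ nodes by a path at the root. Then $2^\ell\geq\frac12(n/2)^{1/(d+2)}$ and $\ell\leq\log n$. Apply Proposition~\ref{prop:hard}(b) with $\gamma=1$.
\end{proof}

\end{document}
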